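# SpecGate: Optimal Noise Adaptivity on Every Subspace for Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer is called zero-noise optimal if its rate improves from $T^{-1/4}$ to $T^{-1/2}$ when the gradient noise vanishes. Such guarantees depend on the total variance $\sigma^2$, so one noisy direction slows the bound in all directions. We determine, up to logarithmic factors, what can be achieved on a subspace $V$ that is not disclosed to the algorithm. Let $\sigma_V^2$ be the noise variance inside $V$, and let $k_V$ be the smaller of its dimension and codimension. For an $L$-smooth objective with initial gap $\Delta$, one run of our method, SpecGate, satisfies
$$
\mathbb E\|\Pi_V\nabla f(x_{\rm out})\|^2=\widetilde{\mathcal O}\Big(\tfrac{L\Delta}{T}+\sigma_V\sqrt{\tfrac{L\Delta}{T}}+\min\Big\{\tfrac{k_V\sigma^2}{T},\ \sigma\sqrt{\tfrac{L\Delta}{T}}\Big\}\Big)
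$$
for every $V$. The bound does not depend on the ambient dimension. It requires only unbiased gradients with bounded variance, and the method is told nothing about the noise. We prove that this rate is minimax optimal. In particular, the last term is the price of not knowing $V$, and it is unavoidable even when $\sigma_V=0$. A Lipschitz-free variant has the same dependence on $T$, $k_V$ and $\sigma_V$.

## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^n} f(x), \tag{1}
$$
where $f$ is smooth, bounded below and possibly nonconvex. It is accessed through unbiased stochastic gradients $g(x,\xi)$ of variance at most $\sigma^2$, for example $g(x,\xi)=\nabla f(x;\xi)$ when $f=\mathbb E f(\cdot\,;\xi)$. We seek one output whose gradient is as small in each direction as the noise permits.

**Zero-Noise Optimality.** Yuan [1] calls a method zero-noise optimal if its guarantee reduces to the deterministic rate when $\sigma=0$, without retuning. The OptEMA methods of [1] attain $\widetilde{\mathcal O}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$ under bounded stochastic gradients, using a scalar feedback signal. That paper proposes coordinate-wise, layer-wise and matrix-valued feedback as a further direction. We ask what the strongest guarantee of this kind can be.

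**Limitations of Scalar Noise Adaptivity.** Gradient noise seldom vanishes altogether, but it can be very uneven across directions. Scalar feedback need not benefit from this. Take
$$
f(x)=\delta\sqrt{\delta^2+(x^{(1)}-1/\delta)^2}
$$
on $\mathbb R^2$, start at the origin, and add noise $\pm1$ to the second coordinate only. Both OptEMA variants then have stepsize $\mathcal O(t^{-1/2})$, so the first coordinate travels $\mathcal O(\delta\sqrt T)$. If $\delta$ is a small multiple of $T^{-1/4}$, the first partial derivative stays of order $T^{-1/4}$ throughout, although it is observed exactly. Coordinate-wise stepsizes repair this example, but they rely on the clean direction being a coordinate axis.

**Noise Adaptivity on Subspaces.** Let $V$ be any subspace, with orthogonal projector $\Pi_V$ and noise level $\sigma_V$. If $V$ were known, SGD restricted to $x_1+V$ would make $\|\Pi_V\nabla f\|$ of order $T^{-1/2}+\sigma_V^{1/2}T^{-1/4}$. Can a single run do this for all $V$ at once? The method would have to identify the clean directions as it moves. It must do so without bounded higher moments, and possibly with far fewer samples than dimensions.

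**Motivation and Contributions.** We answer this question with matching upper and lower bounds.

- **One run for all subspaces.** SpecGate attains the rate in the abstract for every $V$ (Theorem 7). It uses $\mathcal O(\ln^2T)$ stochastic gradients per iteration on average and does not need them to be bounded. A second variant needs no problem constants (Theorem 8).
- **The price of not knowing the subspace.** Every algorithm must pay the third term, even on a subspace with no noise (Theorem 9). The rate is therefore minimax optimal up to logarithms (Corollary 10). For fixed $L,\Delta,\sigma$ and large $n$, the optimal gradient norm on an unknown noiseless subspace is $\widetilde\Theta(\min\{\sqrt{k_V/T},\,T^{-1/4}\})$.
- **A directional bound on clipping bias.** The bias of a clipped gradient is dominated, in the semidefinite order, by the second moment of the clipped gradient itself (Lemma 3). This is why bounded variance suffices.

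**Organization.** Section 2 discusses related work, and Section 3 states the assumptions. Section 4 describes the algorithms, Section 5 gives the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Stochastic Gradient Methods and Lower Bounds.** Tuned SGD has mean squared gradient norm $\mathcal O(L\Delta/T+\sigma\sqrt{L\Delta/T})$ [2], and both terms are optimal [3, 4]. Our lower bound uses the chain link of Carmon et al. [3] and the rare-event masking of Arjevani et al. [4]. In [4], the noise lies along the direction in which the gradient is large, so that construction gives no bound on noiseless subspaces. Our noise is orthogonal to that direction.

**Lipschitz-Free and Noise-Adaptive Algorithms.** AdaGrad-Norm adapts to $\sigma$ [5], also without bounded gradients [6]. OptEMA [1] obtains this adaptivity within the Adam recursion, and NABLA [7] combines its scalar feedback with blockwise preconditioning. We do not analyze these recursions.

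**Coordinate-Wise and Matrix Methods.** AdaGrad [8], Adam [9] and Shampoo [10] precondition with second moments. Jiang et al. [11] bound the $\ell_1$ gradient norm of AdaGrad through sums of coordinate-wise noise and smoothness constants.

The closest result is due to Zhuang, Cutkosky and Orabona [12]. They learn per-coordinate stepsizes online and show that each coordinate converges at a rate set by its own variance. They assume a known smoothness constant and bounds $|g^{(i)}|\le G_i$, and their rates depend on $\sum_iG_i^2$. We take from [12] the idea of converting regret on a surrogate loss into a gradient bound. Related online approaches to preconditioning appear in [13, 14]. Our setting has no distinguished basis, so the directions must be learned as well.

**Tools from Estimation and Online Learning.** Scaling steps by a signal-to-noise ratio appears in [15, 16]. Our gate is a variant of matrix exponentiated gradient and online PCA [17, 18]. Random dyadic batch sizes come from multilevel Monte Carlo [19]. Lugosi and Mendelson [20] estimate a single mean with direction-dependent accuracy, under a moment-equivalence condition that we do not impose.

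**Summary.** To our knowledge, no earlier work gives a dimension-free noise-adaptive guarantee on arbitrary subspaces, or a lower bound for this problem. Table 1 compares the results.

**Table 1.** Bounds on $\mathbb E\|\Pi_V\nabla f\|$, omitting logarithms and problem constants. BG means bounded stochastic gradients.

| Algorithm | Lipschitz-free | Extra assumption | Subspaces | Rate |
|---|---|---|---|---|
| AdaGrad-Norm [6] | yes | none | $\mathbb R^n$ | $T^{-1/2}+\sigma^{1/2}T^{-1/4}$ |
| OptEMA [1] | yes | BG | $\mathbb R^n$ | $T^{-1/2}+\sigma^{1/2}T^{-1/4}$ |
| SGDOL [12] | no | coordinate-wise BG | axes and $\mathbb R^n$ | $T^{-1/2}+\sigma_V^{1/2}T^{-1/4}$ |
| SpecGate-II | yes | none | all | $\sqrt{(1+k_V)/T}+\sigma_V^{1/2}T^{-1/4}$ |
| SpecGate-I, and lower bound | no | none | all | $T^{-1/2}+\sigma_V^{1/2}T^{-1/4}+\min\{\sigma\sqrt{k_V/T},\sigma^{1/2}T^{-1/4}\}$ |

## 3 Preliminaries

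The following assumptions hold throughout.

**Assumption 1 (Lower-Bounded Objective).** $f(x_1)-\inf f\le\Delta$.

**Assumption 2 (Unbiased Gradient with Bounded Variance).** Each query at $x$ returns $g(x,\xi)$ for a fresh sample $\xi$, where $\mathbb Eg(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Remark.** ❶ The noise law may depend on $x$ arbitrarily. ❷ Assumptions 1 and 3 imply $\|\nabla f(x_1)\|^2\le2L\Delta$.

**Notation.** For a subspace $V\subseteq\mathbb R^n$, let
$$
\sigma_V^2:=\sup_x\mathbb E\|\Pi_V(g(x,\xi)-\nabla f(x))\|^2,\qquad k_V:=\min\{\dim V,\ n-\dim V\}.
$$
Subspaces are deterministic and are never given to the algorithm. Define the rate
$$
\mathfrak r(T;\varsigma,k):=\frac{L\Delta}{T}+\varsigma\sqrt{\frac{L\Delta}{T}}+\min\Big\{\frac{k\sigma^2}{T},\ \sigma\sqrt{\frac{L\Delta}{T}}\Big\}.
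$$
We write $\|v\|_P^2=v^\top Pv$ and $\mathrm{clip}_s(v)=v\min\{1,s/\|v\|\}$. The nuclear norm is $\|\cdot\|_*$. The letters $c,C$ and the notation $\mathcal O(\cdot)$ in the theorems involve only absolute constants.

## 4 The SpecGate Algorithms

Algorithm 1 multiplies a gradient estimate by a matrix $0\preceq P_t\preceq I$, called the *gate*. The gate opens in directions where the accumulated squared mean is large relative to the accumulated second moment.

For a symmetric matrix $S$ and $\pi\in(0,1)$, let
$$
D_\pi(S):=\det\big((1-\pi)I+\pi e^S\big),\qquad G_\pi(S):=\pi e^S\big((1-\pi)I+\pi e^S\big)^{-1}.
$$
Given a small $q>0$, define
$$
Z:=(1-q)D_q+qD_{1-q},\qquad \mathcal P:=\frac{(1-q)D_qG_q+qD_{1-q}G_{1-q}}{Z}.
$$
The component $G_q$ starts nearly closed and learns subspaces of small dimension. The component $G_{1-q}$ starts nearly open and learns subspaces of small codimension.

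---

**Algorithm 1: SpecGate**

1. **Input:** initial point $x_1$, horizon $T\ge4$, parameters $\theta,\lambda>0$.
2. Set $q=(200T)^{-2}$, $\ell=\ln(1/q)$, $J=\lceil\log_2T\rceil$ and $\mathcal B=\{1,2,4,\dots,2^J\}$. Let $K$ be the least odd integer with $K\ge60\ell$.
3. **Initialize:** $A=0$ and $S_b=0$ for $b\in\mathcal B$. Set $\rho=\lambda/\sqrt T$ in variant I, and $\rho=\lambda$ in variant II.
4. **For** $t=1,\dots,T$:
   - Draw $B_t\in\mathcal B$ independently, with $\mathbb P(B_t\ge b)=1/b$ for $b\in\mathcal B$.
   - Compute $K$ independent mini-batch means $g_{t,1},\dots,g_{t,K}$ at $x_t$, each of size $B_t$.
   - Let $s_t=\rho/\sqrt{B_t}$, $R_t=\mathrm{median}_i\|g_{t,i}\|$ and $\tilde g_{t,i}=\mathrm{clip}_{\max\{s_t,R_t\}}(g_{t,i})$.
   - Let $m_t=\frac1K\sum_i\tilde g_{t,i}$ and $W_t=\frac1K\sum_i\tilde g_{t,i}\tilde g_{t,i}^\top$.
   - If $R_t>s_t$ (a *loud* round), set $P_t=I$. Otherwise (a *quiet* round), set $P_t=\mathcal P(S_{B_t})$ and then add $(m_tm_t^\top-W_t/32)/(4s_t^2)$ to $S_{B_t}$.
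   - Add $a_t:=\mathrm{tr}(P_tW_t)$ to $A$.
   - If $A\le\lambda^2$, set $x_{t+1}=x_t-(\theta/\lambda)P_tm_t$.
   - Otherwise *restart*: set $x_{t+1}=x_1$, $A=0$ and all $S_b=0$. In variant I, replace $\rho$ by $\min\{2\rho,\lambda\sqrt T\}$. In variant II, double both $\rho$ and $\lambda$.
5. **Output:** $x_{\rm out}$, drawn uniformly from $x_1,\dots,x_T$.

---

### 4.1 A Unified Gating Framework

Each noise level calls for its own batch size. Size $b$ is drawn with probability at least $1/(2b)$, so every size examines a random sample of the same trajectory. The expected cost of a round is only $K(1+J/2)=\mathcal O(\ln^2T)$ queries.

A *phase* is a run of rounds that ends with a restart or at time $T$. Within a phase, $\lambda$ and $\rho$ are constant and $\rho\le\lambda\sqrt T$. Let $c_t:=\|m_t\|_{P_t}^2$. Since $m_tm_t^\top\preceq W_t$,
$$
\|P_tm_t\|^2\le c_t\le a_t. \tag{2}
$$
The next lemma says that the gate admits little noise relative to signal, and that it competes with every subspace.

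**Lemma 1 (Gate).** (Proof in Appendix B) Fix a phase and $b\in\mathcal B$, and let $s^2=\rho^2/b$. Let the sums run over any initial segment of the quiet rounds of that phase with $B_t=b$. On every sample path and for every $V$:

**(a)** $\sum a_t\le66\sum c_t+132\,qTs^2$.

**(b)** $\sum\big(\|\Pi_Vm_t\|^2-\tfrac1{32}\mathrm{tr}(\Pi_VW_t)\big)\le2\sum a_t+4(k_V+2)\ell s^2$.

### 4.2 SpecGate-I: Unknown Noise

When $L$ and $\Delta$ are available, we take $\theta=50\sqrt{\Delta/L}$ and $\lambda=100\sqrt{L\Delta}$. The stepsize is then $1/(2L)$. Exceeding the budget $\lambda^2$ indicates that the noise guess $\rho$ is too small, so only $\rho$ is increased.

### 4.3 SpecGate-II: Unknown Noise and Smoothness

Here $\theta$ and the initial value $\lambda_1$ of $\lambda$ are arbitrary. Each restart raises the noise guess and the budget, and halves the stepsize.

## 5 Convergence Guarantees

**Notation.** Let $\mu_t:=\nabla f(x_t)$, and define
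$$
\nu_t^V:=\frac1K\sum_i\|\Pi_V(g_{t,i}-\mu_t)\|^2,\qquad \mathcal E_V:=\frac1T\sum_{t=1}^T\mathbb E\|\Pi_V\mu_t\|^2=\mathbb E\|\Pi_V\nabla f(x_{\rm out})\|^2 .
$$
Given the past and $B_t$, the mean of $\nu_t^V$ is at most $\sigma_V^2/B_t$.

### 5.1 Analysis for SpecGate

The argument has three steps. We relate the projected gradient to the quantities seen by the gate, control the restarts, and choose a batch size for each subspace. The last choice is made only in the analysis.

**Lemma 2 (One-Round Bound).** (Proof in Appendix C.1) In every round and for every $V$:

**(a)** $\|\Pi_V\mu_t\|^2\le8\|\Pi_Vm_t\|^2+8\nu_t^V$.

**(b)** $\|\Pi_V\mu_t\|^2\le16\big(\|\Pi_Vm_t\|^2-\tfrac1{32}\mathrm{tr}(\Pi_VW_t)\big)+17\nu_t^V$.

Clipping introduces a bias that the gate might mistake for signal. The next lemma shows that a bias in any direction is accompanied by an observable second moment in the same direction.

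**Lemma 3 (Directional Clipping Bias).** (Proof in Appendix C.2) Let $g$ have mean $\mu$ and $\mathbb E\|g-\mu\|^2\le\varsigma^2$. Let $\hat g=\mathrm{clip}_s(g)$ and $d=\mu-\mathbb E\hat g$. Then
$$
\mathbb P(\|g\|\le s)\;dd^\top\preceq\frac{\varsigma^2}{s^2}\,\mathbb E[\hat g\hat g^\top].
$$

Call a phase *valid* if $\rho\ge64\sigma$ and $\lambda\ge\max\{2L\theta,\ 5000\Delta/\theta\}$.

**Lemma 4 (Valid Phases Rarely Restart).** (Proof in Appendix C.3) Conditionally on the history before it, a valid phase ends in a restart with probability at most $1/8$.

The round that triggers a restart is not covered by the budget. We handle it by treating large gradients separately.

**Lemma 5 (Large Gradients).** (Proof in Appendix C.4) For any phase, let $\kappa:=16\lambda^2+32(\rho^2+\sigma^2)/T$. Conditionally on the history before the phase,
$$
\mathbb E\sum_{t\in\text{phase}}\|\mu_t\|^2\,\mathbf 1\{\|\mu_t\|^2>\kappa\}\le C(\lambda^2+\rho^2+\sigma^2+L\Delta+L^2\theta^2).
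$$

Let $Q_0$ be the expected number of phases. Let $Q_\lambda$ and $Q_\rho$ be the expected sums of $\lambda^2$ and $\rho^2$ over all phases.

**Lemma 6 (Subspace Inequality).** (Proof in Appendix C.5) For both variants and every $V$,
$$
\mathcal E_V\le C\left[\sigma_V\sqrt{\frac{Q_\lambda}{T}}+\frac{Q_\lambda+(k_V+1)\ell Q_\rho+(\sigma^2+L\Delta+L^2\theta^2)Q_0}{T}\right].
$$

Lemma 4 controls these three expectations, which gives the main upper bounds.

**Theorem 7.** (Proof in Appendix C.6) Suppose $T\ge\sigma^2/(L\Delta)$. For every subspace $V\subseteq\mathbb R^n$, SpecGate-I with the parameters of Section 4.2 satisfies
$$
\mathbb E\|\Pi_V\nabla f(x_{\rm out})\|^2\le C\ln T\cdot\mathfrak r(T;\sigma_V,k_V).
$$

**Theorem 8.** (Proof in Appendix C.6) Let $\theta,\lambda_1>0$ be arbitrary, and let $\Lambda:=\lambda_1+L\theta+\Delta/\theta+\sigma$. For every subspace $V\subseteq\mathbb R^n$, SpecGate-II satisfies
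$$
\mathbb E\|\Pi_V\nabla f(x_{\rm out})\|^2\le C\left[\frac{\Lambda\sigma_V}{\sqrt T}+\frac{\Lambda^2}{T}\Big((k_V+1)\ln T+\ln\frac{\Lambda}{\lambda_1}\Big)\right].
$$

**Remark.** ❶ For $V=\mathbb R^n$, Theorem 8 gives the rate of [1] for the full gradient, in mean square and without bounded gradients. This also bounds every projection.

❷ Suppose the noise lies in an unknown subspace of dimension $r$. On its whole orthogonal complement, Theorem 7 gives $\mathcal O((L\Delta+r\sigma^2)\ln T/T)$.

❸ Suppose the noise covariance is at most $(\sigma^2/n)I$ and $n\ge T$. Then every fixed directional derivative has mean square $\mathcal O((L\Delta+\sigma^2)\ln T/T)$. This is the zero-noise order, although no direction need be noiseless.

❹ The condition on $T$ in Theorem 7 is mild. Below it, the SGD bound is no better than the bound for $x_1$.

### 5.2 Matching Lower Bounds

We now show that the third term of $\mathfrak r$ is necessary. An *$N$-query algorithm* is any randomized procedure that makes at most $N$ oracle calls and returns an arbitrary point $\hat x$. It may know $L$, $\Delta$, $\sigma$ and $\dim V$.

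**Theorem 9.** (Proof in Appendix D.1) Let $L,\Delta,\sigma>0$, $k\ge1$ and $N\ge\sigma^2/(L\Delta)$. Let $n$ be sufficiently large, and let $k\le D\le n-k$. For every $N$-query algorithm, there are an instance satisfying Assumptions 1–3 and a subspace $V$ of dimension $D$ such that $\sigma_V=0$ and
$$
\mathbb E\|\Pi_V\nabla f(\hat x)\|\ge c\min\left\{\sigma\sqrt{\frac kN},\ \Big(\frac{L\Delta\sigma^2}{N}\Big)^{1/4}\right\}.
$$

Let $\mathcal R(N;\varsigma,k)$ be the minimax value of $\mathbb E\|\Pi_V\nabla f(\hat x)\|^2$ over $N$-query algorithms. The worst case is over all dimensions, all instances, and all $V$ with $\sigma_V\le\varsigma$ and $k_V\le k$.

**Corollary 10.** (Proof in Appendix D.2) For $k\ge1$, $0\le\varsigma\le\sigma$ and $N\ge\max\{1,\sigma^2/(L\Delta)\}$,
$$
c\,\mathfrak r(N;\varsigma,k)\le\mathcal R(N;\varsigma,k)\le C\ln^3(e+N)\,\mathfrak r(N;\varsigma,k).
$$

**Remark.** ❶ For fixed $L,\Delta,\sigma>0$, the rate $\widetilde{\mathcal O}(N^{-1/2})$ can be guaranteed on an unknown noiseless subspace exactly when $k_V$ is at most polylogarithmic in $N$. Once $k_V\ge\sqrt{L\Delta N}/\sigma$, the absence of noise in $V$ gives no worst-case benefit.

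❷ All three terms are necessary for subspaces of codimension $k$. For subspaces of small dimension, we claim necessity only for the third.

## 6 Conclusion

We determined, up to logarithmic factors, the minimax rate of stationarity on an unknown subspace, and showed that one run attains it for all subspaces. Noise outside $V$ adds $k_V\sigma^2/T$ to the mean squared gradient on $V$, until this reaches the SGD rate.

SpecGate is a theoretical method. Its constants are large, and it uses restarts and eigendecompositions. It remains open whether an Adam-style recursion with little memory can attain the same rate, and which logarithmic factors are necessary.

# Appendix

Appendix A contains two matrix inequalities. Appendices B, C and D contain the proofs for Sections 4, 5.1 and 5.2.

## A Supporting Lemmas

**Lemma A.1.** For symmetric $S,Y$ and $\pi\in(0,1)$,
$$
D_\pi(S+Y)\le D_\pi(S)\exp\mathrm{tr}\big(G_\pi(S)(e^Y-I)\big).
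$$

*Proof.* The Golden–Thompson inequality states that $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$ for symmetric $X,Y$ [21]. Recall that $\det(I+M)=\sum_r\mathrm{tr}(\wedge^rM)$. Also $\wedge^re^X=e^{X^{[r]}}$, where $X^{[r]}$ is symmetric and linear in $X$. Applying Golden–Thompson on each exterior power gives
$$
\det(I+e^{X+Y})\le\det(I+e^Xe^Y).
$$
Take $X=S+\ln\frac{\pi}{1-\pi}I$, so that $G:=G_\pi(S)=(I+e^X)^{-1}e^X$. Then
$$
\frac{D_\pi(S+Y)}{D_\pi(S)}\le\det(I-G+Ge^Y)=\det\big(I+G^{1/2}(e^Y-I)G^{1/2}\big).
$$
The last matrix is positive definite, and $1+z\le e^z$ finishes the proof. ∎

**Lemma A.2.** For symmetric $S$ and every subspace $V$,
$$
\ln Z(S)\ge\mathrm{tr}(\Pi_VS)-(k_V+1)\ell-q\|S\|_*,\qquad \ln Z(S)\ge-2q-q\|S\|_*.
$$

*Proof.* We have $\ln(1-q+qe^z)\ge\max\{z-\ell,\ qz\}\ge w(z-\ell)-q|z|$ for every $w\in[0,1]$. Apply this to each eigenpair $(z_i,v_i)$ of $S$ with $w=\|\Pi_Vv_i\|^2$, and sum:
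$$
\ln D_q(S)\ge\mathrm{tr}(\Pi_VS)-\ell\dim V-q\|S\|_*. \tag{3}
$$
Since $D_{1-q}(S)=e^{\mathrm{tr}S}D_q(-S)$, applying (3) to $-S$ and $V^\perp$ gives
$$
\ln D_{1-q}(S)\ge\mathrm{tr}(\Pi_VS)-\ell(n-\dim V)-q\|S\|_*.
$$
The first claim follows from $Z\ge q\max\{D_q,D_{1-q}\}$. The second follows from $Z\ge(1-q)D_q$ and (3) with $V=\{0\}$. ∎

## B Proof of Lemma 1

In a quiet round, let $\bar M=m_tm_t^\top/s^2$ and $\bar W=W_t/s^2$. Then $0\preceq\bar M\preceq\bar W$ and $\mathrm{tr}\,\bar W\le1$. The increment of $S_b$ is $Y=\bar M/4-\bar W/128$, and $\|Y\|_*\le1/2$. We have
$$
e^Y-I\ \overset{①}{\preceq}\ Y+Y^2\ \overset{②}{\preceq}\ \tfrac38\bar M-\tfrac{63}{8192}\bar W.
$$
Step ① uses $e^z\le1+z+z^2$ for $|z|\le1$. Step ② uses $(X-X')^2\preceq2X^2+2X'^2$, $\bar M^2\preceq\bar M$ and $\bar W^2\preceq\bar W$.

For $u,w\in[0,1]$, convexity gives
$$
e^{3u/8-63w/8192}\le e^{3u/8}-\big(1-e^{-63w/8192}\big)\le1+\frac u2-\frac w{132}.
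$$
Apply this and Lemma A.1 to both components of $Z$, with $u=\mathrm{tr}(G_\pi\bar M)$ and $w=\mathrm{tr}(G_\pi\bar W)$. By the definition of $\mathcal P$,
$$
Z(S_b+Y)\le Z(S_b)\Big(1+\frac{c_t}{2s^2}-\frac{a_t}{132s^2}\Big).
$$
Since $Z(0)=1$, the matrix $S$ at the end of the segment satisfies
$$
s^2\ln Z(S)\le\sum\Big(\frac{c_t}2-\frac{a_t}{132}\Big),\qquad\|S\|_*\le\frac T2.
$$
The second bound of Lemma A.2 gives $\ln Z(S)\ge-qT$, which proves (a). The left side of (b) equals $4s^2\mathrm{tr}(\Pi_VS)$. Thus (b) follows from the first bound of Lemma A.2, $c_t\le a_t$ and $qT/2\le\ell$. ∎

## C Proofs for Section 5.1

### C.1 Proof of Lemma 2

Write $\tilde g_{t,i}=w_ig_{t,i}$ with $w_i\in(0,1]$. The clipping radius is at least the median norm, so the average $\bar w$ of the $w_i$ is at least $1/2$. Moreover,
$$
m_t=\bar w\mu_t+\frac1K\sum_iw_i(g_{t,i}-\mu_t).
$$
Hence $\frac12\|\Pi_V\mu_t\|\le\|\Pi_Vm_t\|+\sqrt{\nu_t^V}$, which gives (a). For (b), combine $16\|\Pi_Vm_t\|^2\ge2\|\Pi_V\mu_t\|^2-16\nu_t^V$ with $\mathrm{tr}(\Pi_VW_t)\le2\|\Pi_V\mu_t\|^2+2\nu_t^V$. ∎

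### C.2 Proof of Lemma 3

We have $g-\hat g=s^{-1}(\|g\|-s)_+\,\hat g$. For every $v$, Cauchy–Schwarz gives
$$
\langle v,d\rangle^2\le s^{-2}\,\mathbb E(\|g\|-s)_+^2\;\mathbb E\langle v,\hat g\rangle^2.
$$
Let $g'$ be an independent copy of $g$. Then
$$
\mathbb P(\|g'\|\le s)\,\mathbb E(\|g\|-s)_+^2\le\mathbb E(\|g\|-\|g'\|)_+^2\le\tfrac12\mathbb E\|g-g'\|^2\le\varsigma^2.
$$
Combining the two displays proves the claim. ∎

### C.3 Proof of Lemma 4

Condition on the history before the phase, and let $\gamma=\theta/\lambda\le1/(2L)$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past and $B_t$.

**Loud rounds.** Call index $i$ an *outlier* if $\|g_{t,i}-\mu_t\|>s_t/8$. This has probability at most $64\sigma^2/\rho^2\le1/64$. Let $F_t$ be the event that round $t$ is loud and has more than $K/16$ outliers. The Chernoff bound gives $\mathbb P_t(F_t)\le(e/4)^{K/16}\le q$.

Consider a loud round outside $F_t$. At least half of the norms are at least $R_t$, so $a_t\ge R_t^2/2$. Some non-outlier has norm at most $R_t$, so $\|\mu_t\|\le9R_t/8$. For a non-outlier,
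$$
\langle\mu_t,\tilde g_{t,i}\rangle=\langle g_{t,i},\tilde g_{t,i}\rangle-\langle g_{t,i}-\mu_t,\tilde g_{t,i}\rangle\ge\|\tilde g_{t,i}\|^2-R_t^2/8.
$$
For an outlier, $\langle\mu_t,\tilde g_{t,i}\rangle\ge-9R_t^2/8\ge\|\tilde g_{t,i}\|^2-R_t^2/8-2R_t^2$. Averaging yields
$$
\langle\mu_t,m_t\rangle\ge a_t-R_t^2/4\ge a_t/2. \tag{4}
$$

**Quiet rounds.** Let $e_t:=\mathbf 1\{\text{quiet}\}\,\|m_t-\mu_t\|_{P_t}^2$. In a quiet round,
$$
\langle\mu_t,P_tm_t\rangle\ge c_t/2-e_t/2. \tag{5}
$$
Let $P=\mathcal P(S_{B_t})$ be the gate before the update, which is fixed under $\mathbb E_t$. Define $\hat g_i=\mathrm{clip}_{s_t}(g_{t,i})$ and $\hat a_t=\frac1K\sum_i\|\hat g_i\|_P^2$. Then
$$
e_t\le2\Big\|\frac1K\sum_i\hat g_i-\mathbb E_t\hat g_1\Big\|_P^2+2\cdot\mathbf 1\{\text{quiet}\}\,\|\mu_t-\mathbb E_t\hat g_1\|_P^2 .
$$
Markov's inequality gives $\mathbb P_t(\text{quiet})\le2\,\mathbb P_t(\|g_{t,1}\|\le s_t)$. Independence and Lemma 3, with $\varsigma^2=\sigma^2/B_t$, therefore give
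$$
\mathbb E_te_t\le\Big(\frac2K+\frac{4\sigma^2}{\rho^2}\Big)\mathbb E_t\hat a_t\le\frac1{264}\,\mathbb E_t\hat a_t,
$$
where we used $K\ge800$ and $\rho\ge64\sigma$. In both kinds of round, $\hat a_t\le\min\{a_t,\rho^2\}$. Thus
$$
264\,\mathbb E_te_t\le\mathbb E_t[a_t\mathbf 1_{F_t^c}]+q\rho^2. \tag{6}
$$

**Descent.** Let $\tau$ be the first round of the phase at which $F_t$ occurs, or its last round if there is none. All sums below run over the rounds $t\le\tau$ of the phase.

Put $u_t=P_tm_t\mathbf 1_{F_t^c}$. Then $x_{t+1}=x_t-\gamma u_t$ for $t<\tau$. Apply the descent lemma to these steps and to the virtual step from $x_\tau$ to $x_\tau-\gamma u_\tau$. The phase starts at $x_1$, so
$$
\sum\big(\langle\mu_t,u_t\rangle-\tfrac14\|u_t\|^2\big)\le\Delta/\gamma.
$$
By (2), (4) and (5),
$$
\sum_{\rm quiet}c_t+\sum_{\rm loud}a_t\mathbf 1_{F_t^c}\le4\Delta/\gamma+2\sum e_t.
$$
Let $A':=\sum a_t\mathbf 1_{F_t^c}$. Sum Lemma 1(a) over $b$ and use $\sum_b\rho^2/b\le2\rho^2$ to obtain
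$$
A'\le264\Delta/\gamma+132\sum e_t+264\,qT\rho^2. \tag{7}
$$

**Conclusion.** Each step within a phase has length at most $\theta$ by (2). The gradients $\mu_t$ are therefore bounded, and $\mathbb EA'<\infty$. The event $\{t\le\tau\}$ is determined before round $t$, so (6) gives
$$
132\,\mathbb E\sum e_t\le\tfrac12\big(\mathbb EA'+qT\rho^2\big).
$$
Substituting into (7), and using validity and $\rho^2\le\lambda^2T$,
$$
\mathbb EA'\le\frac{528\Delta}{\gamma}+529\,qT\rho^2\le\Big(\frac{528}{5000}+\frac{529}{40000}\Big)\lambda^2<0.12\,\lambda^2.
$$
A restart requires that some $F_t$ occurs or that $A'>\lambda^2$. Its probability is at most $qT+0.12<1/8$. ∎

### C.4 Proof of Lemma 5

Let $z_t=\|\mu_t\|^2$ and $h=\rho^2+\sigma^2$.

**Probability of a restart.** If round $t$ does not restart, then $\|m_t\|^2\le\lambda^2+\rho^2/B_t$. Indeed, $\|m_t\|^2\le a_t$ in a loud round and $\|m_t\|\le s_t$ in a quiet round. If also $z_t>16\lambda^2$, Lemma 2(a) with $V=\mathbb R^n$ gives $z_t\le16(\rho^2/B_t+\nu_t^{\mathbb R^n})$. By Markov's inequality,
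$$
\mathbb P(\text{no restart at }t\mid\text{past},B_t)\le\frac{16h}{B_tz_t}\qquad\text{whenever }z_t>16\lambda^2. \tag{8}
$$
Suppose $z_t>\kappa$. Then $32h/z_t<T\le2^J$, so $B_t\ge32h/z_t$ with probability at least $\min\{1,z_t/(64h)\}$. By (8), the restart probability $\pi_t$ given the past is at least half of this number. Hence $z_t\le\pi_t(2z_t+128h)$. A phase contains at most one restart, so
$$
\mathbb E\sum_{t\in\text{phase}}z_t\mathbf 1\{z_t>\kappa\}\le2\,\mathbb E\max_{t\in\text{phase}}z_t+128h.
$$

**Bounding the maximum.** Let $v^2=16\lambda^2+32h+2L\Delta$, and let $H$ count the rounds of the phase with $z_t>v^2$. By (8), each such round restarts with probability at least $1/2$. Thus $\mathbb P(H>i)\le2^{-i}$ and $\mathbb EH^2\le6$.

The phase starts with $\sqrt{z_t}\le v$, and each step changes $\sqrt{z_t}$ by at most $L\theta$. Therefore $\max\sqrt{z_t}\le v+HL\theta$, and $\mathbb E\max z_t\le2v^2+12L^2\theta^2$. ∎

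### C.5 Proof of Lemma 6

Fix $V$ and $b\in\mathcal B$. Let $y_t=\|\Pi_V\mu_t\|^2\,\mathbf 1\{\|\mu_t\|^2\le\kappa\}$, where $\kappa$ belongs to the current phase.

Consider the rounds of one phase with $B_t=b$. A restarting round contributes at most $\kappa$ to $\sum y_t$. The other rounds have $\sum a_t\le\lambda^2$. Apply Lemma 2(a) to the loud ones, and Lemmas 2(b) and 1(b) to the quiet ones. Summing over phases gives
$$
\sum_{t:B_t=b}y_t\le17\sum_{t:B_t=b}\nu_t^V+\sum_{\rm phases}\Big(\kappa+32\lambda^2+\frac{64(k_V+2)\ell\rho^2}{b}\Big).
$$
The variable $y_t$ is determined before $B_t$ is drawn. Take expectations, divide by $\mathbb P(B_t=b)\ge1/(2b)$, and use $b\le2T$:
$$
\mathbb E\sum_{t=1}^Ty_t\le\frac{17T\sigma_V^2}{b}+96\,bQ_\lambda+128(Q_\rho+\sigma^2Q_0)+128(k_V+2)\ell Q_\rho.
$$
Let $b_*=\sigma_V\sqrt{T/Q_\lambda}$. Choose the least $b\in\mathcal B$ with $b\ge b_*$, or $b=2^J$ if there is none. Then $bQ_\lambda\le Q_\lambda+2\sigma_V\sqrt{TQ_\lambda}$ and $T\sigma_V^2/b\le\sigma_V\sqrt{TQ_\lambda}+\sigma^2$. Adding the bound of Lemma 5 for each phase and dividing by $T$ completes the proof. ∎

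### C.6 Proofs of Theorems 7 and 8

The parameters $(\lambda_i,\rho_i)$ of phase $i$ are deterministic. Let $i_0$ be the first valid index; all later indices are valid too. By Lemma 4, phase $i_0+j$ is reached with probability at most $8^{-j}$. Each restart at most doubles $\rho$, and doubles it exactly until the cap is reached. Summing geometric series gives
$$
Q_0\le i_0+1,\qquad Q_\rho\le4\rho_{i_0}^2.
$$

**Theorem 8.** Here $Q_\lambda=Q_\rho$, $\rho_{i_0}=\mathcal O(\Lambda)$ and $i_0=\mathcal O(1+\ln(\Lambda/\lambda_1))$. Also $\sigma^2+L\Delta+L^2\theta^2\le\Lambda^2$. The claim follows from Lemma 6.

**Theorem 7.** The algorithm does not use $\sigma$, and $\mathfrak r$ is nondecreasing in $\sigma$. We may therefore take $\sigma=\sigma_{\mathbb R^n}$.

The conditions on $\lambda$ hold in every phase, and the cap $\lambda\sqrt T$ is at least $100\sigma$. Hence $i_0\le J+1$ and $\rho_{i_0}\le\max\{\lambda/\sqrt T,128\sigma\}$. Since $Q_\lambda=\lambda^2Q_0$, Lemma 6 gives
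$$
\mathcal E_V\le C\ln T\left[\sigma_V\sqrt{\frac{L\Delta}T}+\frac{L\Delta}T+\frac{k_V+1}{T}\Big(\sigma^2+\frac{L\Delta}T\Big)\right]. \tag{9}
$$
Apply (9) to $\mathbb R^n$ and use $\sigma^2/T\le\sigma\sqrt{L\Delta/T}$. For every $V$, this yields
$$
\mathcal E_V\le\mathcal E_{\mathbb R^n}\le C\ln T\left[\sigma\sqrt{\frac{L\Delta}T}+\frac{L\Delta}T\right]. \tag{10}
$$
If $1\le k_V\le T$, take the smaller of (9) and (10). If $k_V>T$, use (10) together with $\sigma\sqrt{L\Delta/T}\le k_V\sigma^2/T+L\Delta/T$. If $k_V=0$, then $V=\{0\}$, which is trivial, or $V=\mathbb R^n$, which is (10). ∎

## D Proofs for Section 5.2

### D.1 Proof of Theorem 9

Notation in this subsection is local, and $x_1=0$. We construct a chain whose $i$-th link can be crossed only by a point well aligned with a hidden vector $u_i\in V$. Except on rare events, the oracle reports $u_i$ tilted by a vector orthogonal to $V$.

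**The link.** Fix smooth nondecreasing functions $\Psi$ and $\Phi$ with the following properties:

- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$.
- $0\le\Phi\le4$, with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.

Following [3], let
$$
H(a,b)=4+\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b)\in[0,8].
$$
Both partial derivatives of $H$ are nonpositive, and both vanish if $|a|\le1/2$. Moreover, $\partial_2H=-1$ when $|a|\ge1$ and $|b|\le1$.

**The function.** Let $M=\min\{k,\lfloor\sqrt{L\Delta N}/\sigma\rfloor\}\ge1$. Split $x$ into blocks $y_1,\dots,y_M\in\mathbb R^d$ with $d=\lfloor n/M\rfloor$, ignoring leftover coordinates. In each block, independently draw a uniformly random orthonormal pair $(u_i,w_i)$. For a constant $\delta\in(0,1)$ chosen below, define $z_0=1$ and
$$
r_i=\Big(1+\delta^2\sum_{l\ge i}2^{i-l}\|y_l\|^2\Big)^{1/2},\qquad z_i=\frac{\langle u_i,y_i\rangle}{r_i},\qquad f_0=\sum_{i=1}^Mr_iH(z_{i-1},z_i).
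$$
Then $f_0\ge0$, $f_0(0)\le8M$ and $r_{i+1}\le\sqrt2\,r_i$. Since $\nabla z_i=(u_i-z_i\nabla r_i)/r_i$,
$$
\nabla f_0=\sum_i(\alpha_iu_i+\omega_i\nabla r_i), \tag{11}
$$
where
$$
\alpha_i=\partial_2H(z_{i-1},z_i)+\frac{r_{i+1}}{r_i}\,\partial_1H(z_i,z_{i+1}),\qquad\omega_i=H(z_{i-1},z_i)-z_i\alpha_i.
$$
The second term of $\alpha_i$ is absent for $i=M$. Since $\alpha_i=0$ when $|z_i|\ge2$, we have $|\alpha_i|,|\omega_i|\le C_1$ for an absolute constant $C_1\ge1$ independent of $\delta$. Set $\delta=1/(8C_1)$.

**Smoothness.** Let dots denote derivatives along a direction $e=(e_1,\dots,e_M)$. Put $\eta_i^2=\sum_{l\ge i}2^{i-l}\|e_l\|^2$ and $\eta_0=\eta_{M+1}=0$, so that $\sum_i\eta_i^2\le2\|e\|^2$. Using $r_i\ge1$ and $|z_i|\le1/\delta$, we get
$$
|\dot r_i|\le\delta\eta_i,\qquad|\ddot r_i|\le\eta_i^2,\qquad|\dot z_i|\le2\eta_i,\qquad|(r_{i+1}/r_i)^{\boldsymbol\cdot}|\le\eta_{i+1}+2\eta_i.
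$$
Each of $\alpha_i,\omega_i$ is a fixed smooth function of $(z_{i-1},z_i,z_{i+1},r_{i+1}/r_i)$, which ranges over a fixed compact set. Hence $|\dot\alpha_i|+|\dot\omega_i|\le C(\eta_{i-1}+\eta_i+\eta_{i+1})$. It follows that
$$
|\ddot f_0|=\Big|\sum_i\big(\dot\alpha_i\langle u_i,e_i\rangle+\dot\omega_i\dot r_i+\omega_i\ddot r_i\big)\Big|\le L_0\|e\|^2
$$
for an absolute constant $L_0$.

**The gradient on $V$.** Let $V$ be any $D$-dimensional subspace that contains every $u_i$ and is orthogonal to every $w_i$. One exists because $M\le D\le n-M$.

Suppose $|z_M|<1$, and let $l$ be the first index with $|z_l|<1$. Then $|z_{l-1}|\ge1$, so $\alpha_l\le-1$. Also $\|\nabla_{y_l}r_i\|\le\delta\,2^{-(l-i)/2}$ for $i\le l$, and $\nabla_{y_l}r_i=0$ for $i>l$. By (11), $\langle u_l,\nabla f_0\rangle\le-1+4C_1\delta=-1/2$. Thus
$$
|z_M|<1\quad\Longrightarrow\quad\|\Pi_V\nabla f_0\|\ge1/2. \tag{12}
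$$

**The oracle.** Define the frontier $\iota(x)=1+\max\{i\ge0:|z_i|>1/2\}$. Note that $\alpha_i=0$ for $i>\iota$. Let $\beta=4/\delta$, $p=\min\{1,M/(4N)\}$ and $\xi\sim\mathrm{Bernoulli}(p)$. Set
$$
g_0(x,\xi)=\nabla f_0(x)+\beta\,(1-\xi/p)\,\alpha_\iota w_\iota,
$$
with no noise term if $\iota=M+1$. This oracle is unbiased, and its noise is orthogonal to $V$. Its variance is at most $\beta^2C_1^2(1-p)/p\le4\beta^2C_1^2N/M$. When $\xi=0$ and $\iota\le M$, it returns
$$
\sum_{i<\iota}\alpha_iu_i+\alpha_\iota(u_\iota+\beta w_\iota)+\sum_i\omega_i\nabla r_i. \tag{13}
$$

**Hidden directions stay hidden.** Let $x^1,\dots,x^N$ be the queries, with samples $\xi_1,\dots,\xi_N$, and let $x^{N+1}=\hat x$. Let $\tau_i$ be the first $t\le N$ such that either $\iota(x^t)>i$, or $\iota(x^t)=i$ and $\xi_t=1$. Put $\tau_i=N+1$ if there is no such $t$. Define
$$
h_i=\frac{u_i+\beta w_i}{\sqrt{1+\beta^2}},\qquad v_i=\frac{\beta u_i-w_i}{\sqrt{1+\beta^2}},\qquad\text{so that}\quad u_i=\frac{h_i+\beta v_i}{\sqrt{1+\beta^2}}.
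$$
Condition on $h_i$, the pairs in the other blocks, all $\xi_t$ and the algorithm's random seed. Then $v_i$ is uniform on the unit sphere of $h_i^\perp$ in block $i$. By (11) and (13), the response at a time $t<\tau_i$ depends on $v_i$ only through the number $\langle v_i,y_i^t\rangle$. The same holds for the event $\{\tau_i=t\}$.

Apply Gram–Schmidt to $h_i,y_i^1,\dots,y_i^{\tau_i}$. Each new basis vector is determined by the inner products already revealed. Given these, the unrevealed part of $v_i$ has a uniform direction in a space of dimension at least $d-N-1$. The projection of $v_i$ on the span of these vectors therefore has expected squared norm at most $(N+1)/(d-N-1)$.

For large $d$, Markov's inequality and a union bound show that, with probability at least $3/4$, we have $|\langle v_i,y_i^t\rangle|\le\frac\delta4\|y_i^t\|$ for all $i$ and all $t\le\tau_i$. On this event,
$$
|\langle u_i,y_i^t\rangle|\le\Big(\frac1\beta+\frac\delta4\Big)\|y_i^t\|\le\frac{r_i}2,
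$$
that is,
$$
|z_i(x^t)|\le1/2\qquad\text{for all }i\text{ and all }t\le\tau_i. \tag{14}
$$

**Each link needs a rare event.** Assume that (14) holds and $\iota(\hat x)=M+1$. Fix $i\le M$, and let $t$ be the first time with $\iota(x^t)>i$. Write $\iota(x^t)=l+1$, where $l\ge i$.

Then $|z_l(x^t)|>1/2$, so $\tau_l<t$ by (14). The frontier at time $\tau_l$ is at least $l$ by definition of $\tau_l$, and at most $i$ by minimality of $t$. Hence $l=i$, $\iota(x^{\tau_i})=i$ and $\xi_{\tau_i}=1$.

These times are distinct for distinct $i$, so $\sum_{t\le N}\xi_t\ge M$. This has probability at most $Np/M\le1/4$. With probability at least $1/2$, therefore, $|z_M(\hat x)|\le1/2$. By (12), $\mathbb E\|\Pi_V\nabla f_0(\hat x)\|\ge1/4$. By averaging, this also holds for some fixed choice of the pairs $(u_i,w_i)$.

**Scaling.** Let $\epsilon^2=c_0M\sigma^2/N$, where $c_0=\min\{1/(4\beta^2C_1^2),\,1/(8L_0)\}$. Define
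$$
f(x)=\frac{L_0\epsilon^2}{L}f_0\Big(\frac{Lx}{L_0\epsilon}\Big),\qquad g(x,\xi)=\epsilon\,g_0\Big(\frac{Lx}{L_0\epsilon},\xi\Big).
$$
Then $f$ is $L$-smooth, the variance is at most $\sigma^2$, and $\sigma_V=0$. The gap is at most $8L_0c_0M^2\sigma^2/(LN)\le\Delta$. An algorithm for $(f,g)$ is an algorithm for $(f_0,g_0)$ after rescaling, so $\mathbb E\|\Pi_V\nabla f(\hat x)\|\ge\epsilon/4$. Finally,
$$
\epsilon^2\ge\frac{c_0}2\min\Big\{\frac{k\sigma^2}N,\ \sigma\sqrt{\frac{L\Delta}N}\Big\}.\qquad∎
$$

### D.2 Proof of Corollary 10

**Lower bound.** We use two known results. Let $\epsilon\le c\sqrt{L\Delta}$, and let the dimension be sufficiently high. A randomized algorithm that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ needs:

- at least $cL\Delta\epsilon^{-2}$ queries to an exact oracle [3];
- at least $cL\Delta\varsigma^2\epsilon^{-4}$ queries to some oracle of variance at most $\varsigma^2$ [4, Theorem 3].

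Append $k$ unused coordinates to these instances, and let $V$ be the original space. Since $\varsigma^2\le L\Delta N$, this gives the first two terms of $\mathfrak r$. Theorem 9 with $D=n-k$ gives the third. Jensen's inequality converts each bound to mean square.

**Upper bound.** Draw $B_1,\dots,B_T$ in advance, and redraw until the total cost is at most twice its mean. This conditions on an event of probability at least $1/2$, so it at most doubles $\mathcal E_V$. The cost is now surely $\mathcal O(T\ln^2T)$.

Take $T=\lfloor N/(C'\ln^2(e+N))\rfloor$ for a large absolute constant $C'$. If $T\ge\max\{4,\sigma^2/(L\Delta)\}$, apply Theorem 7 and $\mathfrak r(T;\varsigma,k)\le(N/T)\,\mathfrak r(N;\varsigma,k)$.

Otherwise, $N\le5C'\ln^2(e+N)\max\{1,\sigma^2/(L\Delta)\}$. Since $\mathfrak r(N;\varsigma,k)\ge\max\{L\Delta,\sigma^2\}/N$, returning $x_1$ gives error at most $2L\Delta\le10C'\ln^2(e+N)\,\mathfrak r(N;\varsigma,k)$. ∎
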